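# How Late Is a Provisional Label? Minimax Limits for Tracking Cohorts Whose Mix of Speeds Drifts

Claude

*Autonomous unpublished manuscript*

## Abstract

When outcomes take years to arrive, the event rate of a recent cohort must be inferred from its earliest events. Standard corrections assume a known maturity or one speed per cohort, and a shift in the mix of fast and slow units can break both assumptions. We let each unit run through a common timing curve at its own speed. The distribution of speeds is arbitrary and drifts in total variation.

Let $\varphi$ be the characteristic function of the log event age. For every continuous timing curve with a finite moment of some positive and some negative order, the current rate can be estimated consistently if and only if $\int t^{-2}\log|\varphi(t)|\,dt$ diverges. In that case a truncation of the same integral gives a threshold, sharp on the logarithmic scale, for the wait needed after an abrupt change.

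For regular curves, including the Weibull, gamma, log-normal and log-logistic families, we find the asymptotic minimax error under gradual drift, with its constant. With $n$ entries per horizon and a fixed drift rate $\delta$, it has order $\delta(\log n)^{-1/\gamma}$ for Weibull shape $\gamma$. For log-normal timing it is asymptotic to $\delta\exp\{-\frac{2\sigma}{\pi}\sqrt{\log n}+(\frac12+\frac6{\pi^2})\sigma^2\}$. One estimator attains these limits without knowing $\delta$ or the curve, given a fully followed reference sample of $n$ event ages.

## 1 Introduction

A lender wants the seven-year default rate of the loans it is writing today. Loans written seven years ago give a complete answer about a population that has since changed. Loans written last month come from the right population but have barely begun to default. How well can the two kinds of evidence be combined?

Existing methods restrict either the labels or the timing. Adaptive windows assume final labels (Mazzetto and Upfal, 2023; Han et al., 2024), and work on label delay assumes labels that are final once they arrive (Žliobaitė, 2010). The chain ladder (Mack, 1993) and delayed-feedback models (Chapelle, 2014) borrow the timing of past outcomes.

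Yin et al. (2026) treat drift and immaturity together. They give a window rule that is nearly minimax when maturities are known. They also show that a single speed per cohort is identified, at a large cost in variance, and that a change in a cohort's composition generally takes it outside that model. This leaves open what can be achieved when the composition itself drifts, which is the case we solve.

**Contributions.** All results concern a continuous timing curve with a finite moment of some positive and some negative order. No restriction is placed on the distribution of speeds.

- **One integral decides whether drift can be tracked** (Section 3). If it diverges, any positive follow-up identifies a cohort's rate and the current rate can be estimated consistently. If it converges, both fail (Theorem 1).
- **An abrupt change becomes visible at a critical age** (Section 4). In the divergent case we give this age explicitly, on the logarithmic scale. Well before it, ignoring every unit that entered after the change is asymptotically minimax. Well after it, the error is negligible compared with the size of the change (Theorem 2).
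- **Under gradual drift, provisional labels are worth final labels with an explicit delay** (Section 5). For regular curves and a fixed drift rate we determine the minimax error with its constant. One estimator attains it for all such curves and rates, using a fully followed reference sample in place of the curve (Theorem 3, our main result).

Proofs are in Appendix A.

## 2 Setup

We take the horizon as the unit of time. Let $X>0$ have distribution function $F_0$, the *timing curve*. Write $k$ for the law of $\log X$, $K$ for its distribution function, and $\varphi(t)=\mathbb E X^{-it}$.

**Compositions.** A unit with speed $s$ has its event at age $X/s$, with $X$ independent of $s$. Some units never have the event. A *composition* is a nonnegative measure $\mu$ on $\mathbb R$ of mass at most one, giving the distribution of $-\log s$ over the units that do. Its incidence curve and *horizon rate* are
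$$G_\mu(a)=\int F_0(ae^{-y})\,\mu(dy)=K*\mu(\log a),\qquad p(\mu)=K*\mu(0).$$
The level-and-speed model of Yin et al., on their mixture-cure scale, is the case where $\mu$ has one atom. For a signed measure we write $\|\nu\|=|\nu|(\mathbb R)$ and extend $p$ linearly.

**The snapshot.** The ages of the units form a Poisson process of intensity $n$ on $[0,2]$. A unit of age $a$ is drawn independently from a composition $\mu_a$. We observe $a$, and we observe the event age if it is at most $a$. The target is $p(\mu_0)$, the horizon rate of the units entering now. We study the minimax mean absolute error over two classes:

- $R_n(\delta)$, for *gradual drift*: $\|\mu_a-\mu_{a'}\|\le\delta|a-a'|$ for all $a,a'$.
- $R_n(\delta,A)$, for an *abrupt change*: $\mu_a=\mu_{\rm new}$ for $a\le A$ and $\mu_a=\mu_{\rm old}$ for $a>A$, with $\|\mu_{\rm new}-\mu_{\rm old}\|\le\delta$.

In these definitions the estimator may use $F_0$, $\delta$ and $A$.

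**Assumption 1.** $F_0$ is continuous, and $\mathbb E(X^\eta+X^{-\eta})<\infty$ for some $\eta\in(0,1]$.

**Assumption 2 (Regular timing).** Assumption 1 holds, $\varphi$ has no zeros, $|\varphi'(t)/\varphi(t)|\le C(1+|t|)$, and $-\log|\varphi(t)|\asymp|t|^\rho$ as $|t|\to\infty$ for some $\rho\in[1,2]$.

Assumption 2 holds for the Weibull, gamma, generalised-gamma, log-logistic and log-normal families (Appendix A.8).

**Reach.** For $N\ge1$, define
$$W_N=|\varphi|^2+\frac{1-|\varphi|^2}{N},\qquad u_N=-\tfrac12\log W_N,\qquad h(N)=\frac1\pi\int_{\mathbb R}\frac{u_N(t)}{t^2}\,dt .\tag{1}$$
For integer $N$, $W_N$ is the expected squared modulus of the empirical characteristic function of $N$ log event ages. We call $h(N)$ the *reach*. It increases from $h(1)=0$ to $h(\infty)$, the same integral with $u_\infty=-\log|\varphi|$.

## 3 One integral decides whether drift can be tracked

Can a change in composition alter the horizon rate and leave the early events untouched? The answer depends only on the timing curve.

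**Theorem 1 (Dichotomy).** *Let Assumption 1 hold.*

1. *If $h(\infty)=\infty$, then for every $A\in(0,1)$ the restriction of $G_\mu$ to $[0,A]$ determines $p(\mu)$. Moreover $R_n(\delta)\to0$ for every $\delta>0$.*
2. *If $h(\infty)<\infty$, then for every $A\in(0,1)$ there are two compositions with the same incidence on $[0,A]$ and different horizon rates. Moreover $\inf_nR_n(\delta)>0$ for every $\delta>0$.*

*In words:* either the shortest follow-up suffices in principle, or no follow-up short of the horizon does. All regular curves are of the first kind. A curve with a minimum delay or a hard deadline is of the second kind, because the transform of a nonzero measure carried by a half-line has a convergent logarithmic integral.

The integral is the one in Krein's (1945) criterion for a stationary process to be determined by its past. The identification statement in part 1 is essentially the classical uniqueness theorem for Hardy spaces. Its converse concerns completeness of one-sided translates outside Hilbert space, a subject studied by Abakumov et al. (2008). Our main interest is in the quantitative forms that follow.

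## 4 An abrupt change becomes visible at a critical age

How long after a change can its effect on the horizon rate be read? If the change has size $\delta$ and occurred at time $A$ before the snapshot, the effective sample size is $N=nA\delta^2$. The extrapolation spans $\log(1/A)$ units of log age, and it succeeds or fails according to how this span compares with $h(N)$.

For regular curves we can describe the whole transition. For $\operatorname{Re}z>0$ let
$$\Theta(z)=\exp\Big\{\frac1\pi\int_{\mathbb R}\frac{z^3\,u_\infty(t)}{t^2(z^2+t^2)}\,dt\Big\}.$$
This function extends continuously to the imaginary axis, with $|\Theta(it)|=|\varphi(t)|$. Write $\mathcal L\nu(z)=\int e^{-zx}\nu(dx)$. Let $\mathcal N$ be the set of finite signed measures $\nu$ for which $\varphi(t)\mathcal L\nu(it)/\Theta(it)$ is the boundary value of a bounded analytic function on $\operatorname{Re}z>0$. Define
$$\omega(x)=\sup\{|K*\nu(x)|:\ \nu\in\mathcal N,\ \|\nu\|\le1\}.\tag{2}$$

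**Theorem 2 (Critical age).** *Let Assumption 1 hold with $h(\infty)=\infty$. Let $A\in(0,1)$ and $\delta\in(0,1/4]$ depend on $n$ so that $N=nA\delta^2\to\infty$. Fix $\beta\in(1/3,1)$.*

1. *If $\log(1/A)\le h(N)-h(N)^\beta$, then $R_n(\delta,A)/\delta\to0$.*
2. *If $\log(1/A)\ge h(N)+h(N)^\beta$, then $R_n(\delta,A)/\delta\to1$.*
3. *Under Assumption 2, if $\log(1/A)-h(N)\to x\in\mathbb R$, then $R_n(\delta,A)/\delta\to\omega(x)$. The function $\omega$ is continuous and nondecreasing, with $\omega(x)\le Ce^{2x}$ and $\omega(\infty)=1$.*

*In words:* an effective sample of size $N$ sees ahead by a factor of about $e^{h(N)}$ in age. Reporting the old rate has error $\delta(1+o(1))$, so in part 2 the recent cohorts bring no worst-case gain. The proof gives two indistinguishable scenarios with the same past, in which the rate rises or falls by almost $\delta$.

*What was known and what is new.* For exponential timing, incidence densities are completely monotone. Brown and Grabovsky (2024) found the exponent for extrapolating such functions over a fixed distance under deterministic noise. In the unseen-species problem, where repeat counts are observed, Orlitsky et al. (2016) showed that the prediction horizon is of order $\log n$; see Polyanskiy and Wu (2019) and Eriksson (2026) for sharper risk bounds. Cure models with short follow-up have been extrapolated under extreme-value assumptions (Escobar-Bach and Van Keilegom, 2019; Beirlant et al., 2025). Theorem 2 treats censored event ages with a general timing curve, and gives the limiting risk when the curve is regular.

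## 5 Under gradual drift, provisional labels are worth final labels with an explicit delay

What does immaturity cost when every cohort differs slightly from the last? As a benchmark, suppose that units younger than $d$ were unseen, while older units were followed completely and in unlimited numbers. For $\delta d\le1/2$ the minimax error would be $\delta d$. Training only on mature cohorts corresponds to $d=1$.

Let $d_n$ be the unique solution in $[n^{-1/3},1]$ of
$$\log(1/d)=h(nd^3).\tag{3}$$

**Theorem 3 (The price of immaturity).** *Let Assumption 2 hold and fix $\delta>0$. Then*
$$R_n(\delta)=(1+o(1))\;c(F_0)\,\delta\,d_n,\qquad c(F_0)=\int_{\mathbb R}\omega(x)e^{-x}\,dx\in(0,\infty).$$
*The estimator (6) below attains this error and does not use $\delta$. It still does so when $F_0$ is replaced by the empirical distribution of an independent sample of at least $n$ draws from $F_0$.*

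*In words:* the provisional labels of all cohorts together are asymptotically worth as much as final labels that arrive after a fraction $c(F_0)d_n$ of the horizon.

**Corollary 4 (Standard families).** *With $\psi$ the digamma function:*

| Timing curve | $h(N)$, up to $o(1)$ | $d_n$, up to a factor $1+o(1)$ |
|---|---|---|
| $X^\gamma$ gamma with shape $\kappa$ (Weibull: $\kappa=1$) | $\frac1\gamma\{\log\log N-\log\pi-\psi(\kappa)\}$ | $(\pi e^{\psi(\kappa)}/\log n)^{1/\gamma}$ |
| Log-logistic with shape $\gamma$ | $\frac2\gamma\{\log\log N-\log2\pi-\psi(1)\}$ | $(2\pi e^{\psi(1)}/\log n)^{2/\gamma}$ |
| Log-normal, $\operatorname{Var}\log X=\sigma^2$ | $\frac{2\sigma}\pi\sqrt{\log N}$ | $\exp\{-\frac{2\sigma}\pi\sqrt{\log n}+\frac{6\sigma^2}{\pi^2}\}$ |

*For log-normal timing, $\omega(x)=\Phi(x/\sigma)$, with $\Phi$ the standard normal distribution function, and $c(F_0)=e^{\sigma^2/2}$.*

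For every regular curve the error falls more slowly than any power of $n$. With Weibull timing, halving it requires raising $n$ to about the power $2^\gamma$.

**The estimator.** We start from a mature cohort and add estimated differences between neighbouring cohorts. Let $q(x)=e^{-x}1_{x\ge0}$. For a signed measure $f$ put
$$\|f\|_{(s)}=\|q*f\|_{L^2(-\infty,s)}+\sup_{x\le s}|f((-\infty,x])| .$$
This seminorm uses only log ages up to $s$. Define the modulus of continuity, in the sense of Donoho and Liu (1991),
$$\Omega_N(x)=\sup\{|K*\nu(x)|:\ \|\nu\|\le1,\ \|k*\nu\|_{(0)}\le N^{-1/2}\}.\tag{4}$$
Given a difference $f$ of two empirical event measures, both observed to age $a$, we estimate the difference of their horizon rates by
$$D_{a,N}(f)=\inf_\nu\Big[p(\nu)+\Omega_N(\log\tfrac1a)\big\{\|\nu\|+\sqrt N\,\|f-k*\nu\|_{(\log a)}\big\}\Big].\tag{5}$$
This is a convex program over finite signed measures, modelled on McShane's formula for Lipschitz extension.

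Let $\ell=\log n$ and $a_j=(1+1/\ell)^{-j}$, and let $J$ be the first index with $a_J\le n^{-1/4}$. Cohort $j\ge0$ consists of the units with ages in $I_j=[a_j,a_{j-1})$. Let $\hat f_j$ be the counting measure of its observed log event ages, divided by $n|I_j|$. With $N_j=na_j^3/\ell^5$, set
$$\hat p=\hat f_0((-\infty,0])+\sum_{j=1}^JD_{a_j,N_j}(\hat f_j-\hat f_{j-1}).\tag{6}$$

## 6 Discussion

**What matters about the timing curve.** With one speed per cohort, Yin et al. find that precision is governed by how events begin. With a mix of speeds, $h$ and $d_n$ depend only on $|\varphi|$, that is, on the law of the ratio of two independent event ages. A Weibull variable and its reciprocal have very different onsets and the same $d_n$.

**What the one-speed assumption buys.** In their model, an unknown speed multiplies the variance by a factor that does not depend on the sample size. Theorem 3 shows that, for regular curves, no polynomial rate survives once the mix can drift freely. A faster guarantee must rest on a restriction of that mix or on further data.

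**Limitations.** The results are worst-case over unbounded speeds, and particular compositions may be easier. The limits are governed by $\log n$, so convergence may be slow. The constant $c(F_0)$ is defined by the extremal problem (2), which we solve in closed form only for log-normal timing. The reference sample must be fully followed, calendar shocks are not modelled, and we have not studied the computation of (5).

## Appendix A: Proofs

The main tool is Wiener's (1949) spectral factorisation, applied to $W_N$ in log age. That theory works in $L^2$, whereas compositions are constrained in total variation. Most of the work lies in passing between the two norms without loss.

Constants $c,C$ depend only on $F_0$ unless indicated. We take $N\ge2$ and write $\varepsilon=N^{-1/2}$ and $h=h(N)$, dropping the index $N$ when convenient. $H^2$ and $H^\infty$ are the Hardy spaces of the right half-plane (Garnett, 1981). We use three standard facts:

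- $H^2=\mathcal L(L^2(0,\infty))$.
- Every $V\in H^2$ satisfies $|V(z)|\le C\|V\|_2(\operatorname{Re}z)^{-1/2}$.
- If $V\in H^2$ and $(1+z)V$ is bounded on the axis, then $(1+z)V\in H^\infty$.

### A.1 The reach and the spectral factor

By Assumption 1, $M=\mathcal Lk$ is bounded and analytic on $|\operatorname{Re}z|<\eta$. Hence $u_\infty$ is locally integrable and is $O(t^2)$ at zero.

Since $\max(|\varphi|^2,\varepsilon^2)\le W\le\min(1,|\varphi|^2+\varepsilon^2)$, we have
$$0\le\min(u_\infty,\tfrac12\log N)-u_N\le\min(u_\infty,\tfrac12\log2).$$
Dominated convergence gives
$$h(N)=\frac2\pi\int_0^\infty\frac{\min\{u_\infty(t),\frac12\log N\}}{t^2}\,dt+o(1).\tag{7}$$

For each $t$, $u_N(t)$ is concave in $\log N$ and vanishes at $N=1$. So $h(N)\le C\log N$, and
$$0\le h(N)-h(N')\le h(N)\frac{\log(N/N')}{\log N}\qquad(1\le N'\le N).\tag{8}$$
Under Assumption 2, $u_\infty\le Ct^2$, so $h(N)=O(\sqrt{\log N})$. Also $h(\infty)=\infty$, because $\rho\ge1$.

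For $\operatorname{Re}z>0$ define
$$O_N(z)=\exp\Big\{-\frac1\pi\int\frac{z\,u_N(\tau)}{z^2+\tau^2}\,d\tau\Big\},\qquad \Theta_N(z)=e^{hz}O_N(z).$$
Thus $\Theta_N$ is given by the formula for $\Theta$ with $u_N$ in place of $u_\infty$. As $u$ is even,
$$-\log|O(\lambda+it)|=\frac1\pi\int\frac{\lambda\,u(\tau)}{\lambda^2+(t-\tau)^2}\,d\tau .\tag{9}$$
Therefore $\varepsilon\le|O|\le1$, $|O(it)|^2=W(t)$ and $O(\bar z)=\overline{O(z)}$. Since $u_N$ is real-analytic, $\log O$ continues analytically across the axis.

The function $s\mapsto(\lambda^2+s^2)^{-1}$ is convex for $s\ge\lambda$. Pairing $\tau$ with $-\tau$ shows that, for $S\ge|t|+\lambda$, the part of (9) from $|\tau|\ge S$ is at least
$$\frac\lambda\pi\int_{|\tau|\ge S}u(\tau)\,(\tau^{-2}-\lambda^2\tau^{-4})\,d\tau.\tag{10}$$

*Convergence under Assumption 2.* Put $v_N(t)=u_N'(t)/t$ for $N\le\infty$, and $\Theta_\infty=\Theta$. We have $u_N'=u_\infty'(1-\varepsilon^2)|\varphi|^2/W$ and $|u_\infty'(t)|\le C|t|$. So $v_N\to v_\infty$ pointwise and boundedly. Integration by parts gives
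$$(\log\Theta_N)'(z)=z\cdot\frac1\pi\int\frac{z\,v_N(\tau)}{z^2+\tau^2}\,d\tau .$$
The second factor is real at $z=1$, and its real part is the Poisson integral of $v_N$. Conjugation is bounded on $L^2$ of the circle. After a conformal map, this factor therefore lies in the disc's $H^2$, and its boundary values converge in $L^2(dt/(1+t^2))$.

Integrating from $0$, we get $\Theta_N(it)=\sqrt{W_N(t)}\,e^{i\theta_N(t)}$ for all $N\le\infty$, with $\theta_N$ locally absolutely continuous, $\theta_N(0)=0$, and
$$\theta_N\to\theta_\infty\ \text{pointwise},\qquad\theta_N'\to\theta_\infty'\ \text{in }L^2\big((1+t^2)^{-2}dt\big).\tag{11}$$

### A.2 Changes within the reach are visible

By translation, $\Omega_N(x)$ is nondecreasing in $x$. It is at most one.

**Lemma 5.**

*(a) Under Assumption 1 with $h(\infty)=\infty$, $\Omega_N(h-h^\beta)\to0$ for each $\beta\in(1/3,1)$.*

*(b) Under Assumption 2, $\Omega_N(x)\le Ce^{-2(h-x)}$ for $x\ge0$.*

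*(c) Under Assumption 2, $\limsup\Omega_N(h+x_N)\le\omega(x)$ whenever $x_N\to x$.*

*Proof.* Let $\nu$ be feasible in (4). Put $Y=K*\nu$ and $y=q*k*\nu$, and split $y=y_-+y_+$ at zero. Then
$$Y(x)=y(x)+\int_{-\infty}^xy,\qquad\Big|\int_{-\infty}^0y\Big|=|q*Y(0)|\le\varepsilon.$$
So $Y_+(x)=y_+(x)+\int_{-\infty}^xy_+$ satisfies $\|Y-Y_+\|_\infty\le\varepsilon$.

The function $V=\mathcal Ly_+/O$ lies in $H^2$. On the axis, $|V|\le|1+it|^{-1}+|\mathcal Ly_-|/\varepsilon$. Since $\|y_-\|_2\le\varepsilon$,
$$\mathcal Ly_+=OV,\qquad\mathcal LY_+=(1+1/z)\,OV,\qquad\|V\|_2\le C.\tag{12}$$

(a) We use the contour device of Newman (1980). Fix $T\ge1$, and let $B_T$ have Fourier transform $(1-t^2/T^2)_+$. Then $B_T(x)=TB_1(Tx)$, with $B_1\in L^1$ and $\int B_1=1$.

Put $\lambda_0=h^{-1/3}$ and $x=h-h^\beta$. Let $\Gamma$ be the polygonal path through $-iT$, $\lambda_0-iT$, $\lambda_0+iT$ and $iT$. On its horizontal sides $|1+z^2/T^2|\le C\operatorname{Re}z$. Fubini's and Cauchy's theorems therefore give
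$$B_T*Y_+(x)=\frac1{2\pi i}\int_\Gamma\mathcal LY_+(z)\,e^{zx}\,(1+z^2/T^2)\,dz .$$
Apply (10) with $S=T+1$, and use $\int_{|\tau|\le S}u_\infty/\tau^2<\infty$. For $z=\lambda+it\in\Gamma$ this gives
$$\log|O(z)|\le-\lambda h+\lambda^3h+C_T\le-\lambda h+1+C_T .$$
By (12), the horizontal sides contribute at most $C_T\lambda_0^{3/2}$. The vertical side contributes at most $C_T\lambda_0^{-3/2}\exp(-h^{\beta-1/3})$. Both tend to zero, so
$$\limsup_N\Omega_N(h-h^\beta)\le\|B_T*K-K\|_\infty.$$
As $K$ is uniformly continuous, the right side vanishes when $T\to\infty$.

(b) We first show that $|O(3+it)|\le Ce^{-3h}$ for all $t$. In (9), the range $|\tau-t|\le1$ contributes at least $c\min(|t|^\rho,\log N)-C$. If $|t|^\rho\ge\log N$ this suffices, since $h=O(\sqrt{\log N})$.

Otherwise we add the range $|\tau|\ge|t|+3$. By (10) it contributes at least
$$3h-C-\frac3\pi\int_{|\tau|\le|t|+3}\frac{u_\infty(\tau)}{\tau^2}\,d\tau.$$
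The last integral is $o(|t|^\rho)$ as $|t|\to\infty$, so the two contributions total at least $3h-C$.

By (12) and Plancherel's theorem, $\int e^{-6s}y_+(s)^2ds\le Ce^{-6h}$. Also $\varepsilon\le Ce^{-3h}$. Hence, for $x\ge0$,
$$\Big|\int_{-\infty}^xy\Big|+\|y\|_{L^2(-\infty,x)}\le Ce^{-3(h-x)}.$$
Since $\varphi$ is integrable, $k$ has a bounded density, and $y'=k*\nu-y$ is bounded by $C$. Thus $|y(x)|^3\le C\|y\|^2_{L^2(-\infty,x)}$. This proves (b) for $x\le h$, and the bound is trivial for $x>h$.

(c) Take nearly extremal $\nu_N$ along a subsequence that attains the upper limit. Along a further subsequence, $\nu_N(\cdot+h)$ converges vaguely to some $\nu$ with $\|\nu\|\le1$, and $V_N$ converges weakly to some $V\in H^2$.

The function $q*k$ is continuous and vanishes at infinity. So $y_N(\cdot+h)\to q*k*\nu$ pointwise and, being bounded in $L^2$, weakly. The transform of $y_N(\cdot+h)$ is $\Theta_NV_N$ up to an $L^2$ error $O(\varepsilon)$. By (11), $\Theta_NV_N\to\Theta V$ weakly. Hence $\varphi\,\mathcal L\nu/\Theta=(1+z)V$ on the axis. The left side is bounded, so $\nu\in\mathcal N$.

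For fixed $x'$, the function $K(x-\cdot)-K(x'-\cdot)$ is continuous and vanishes at infinity. Therefore
$$Y_N(h+x_N)-Y_N(h+x')\to K*\nu(x)-K*\nu(x').$$
By (b), $|Y_N(h+x')|\le Ce^{2x'}$ for large $N$. Let $x'\to-\infty$. ∎

### A.3 Changes beyond the reach can be hidden

Call a family of real functions $\nu_N\in L^1$ with $\|\nu_N\|\le1$ *hidden* if there are positive probability densities $b_N$ such that
$$N\int_{-\infty}^0\frac{(k*\nu_N)^2}{k*b_N}\longrightarrow0.\tag{13}$$

**Lemma 6.**

*(a) Under Assumption 1 with $h(\infty)=\infty$, let $x_N\ge h+h^\beta$ with $\beta>1/3$. Then some hidden family has $K*\nu_N(x_N)\to1$.*

*(b) Under Assumption 1 with $h(\infty)<\infty$, some real $\nu\in L^1$ has $\int\nu=1$ and $k*\nu=0$ on $(-\infty,0)$.*

*(c) Under Assumption 2, let $x_N\to x$ and $\tau>0$. Then some hidden family has $\liminf K*\nu_N(h+x_N)\ge\omega(x)-\tau$.*

*(d) Under Assumption 2, $\omega$ has the properties stated in Theorem 2.*

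*Proof.* Write $\|f\|_*^2=\int(1+x^2)f^2$. Up to a constant, this is the squared Sobolev norm $\|\hat f\|_2^2+\|\hat f'\|_2^2$ of the Fourier transform. Also $\|f\|_1\le\sqrt\pi\|f\|_*$.

For the standard Cauchy density $b$ we have $\int f^2/b=\pi\|f\|_*^2$. Every Cauchy density $\tilde b$ of scale at least one satisfies $k*\tilde b\ge c\tilde b$, because $\tilde b(x-s)\ge\tilde b(x)/\{2(1+s^2)\}$.

Parts (a) and (b) take four steps. The first three deal with possible zeros of $\varphi$.

*Step 1: growth of $O$.* Let $\mathcal W(z)=(1-\varepsilon^2)M(z)M(-z)+\varepsilon^2$. On the axis $O(z)O(-z)=\mathcal W(z)$. So the formula $O(z)=\mathcal W(z)/O(-z)$ continues $O$ analytically to $\operatorname{Re}z>-\eta$.

Put $E(t)=(1+h)(1+t^2)$. Then $\int u(\tau)\{1+(t-\tau)^2\}^{-1}d\tau\le CE(t)$. With (9) this gives, for $0<\lambda\le1$,
$$\int_{t-1}^{t+1}u\le CE(t),\qquad\int_{t-1}^{t+1}-\log|O(\lambda+is)|\,ds\le CE(t),\qquad-\log|O(\lambda+it)|\le C_\lambda E(t).\tag{14}$$
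Now $\log^+|O(z)|$ vanishes for $\operatorname{Re}z\ge0$, and is at most $C-\log|O(-z)|$ for $-\eta<\operatorname{Re}z<0$. The sub-mean-value inequality on discs of radius $\eta/2$ yields
$$\log|O(z)|\le CE(\operatorname{Im}z)\qquad(|\operatorname{Re}z|\le\eta/2).\tag{15}$$

Fix $r\le\eta/40$ such that $|M-1|\le1/10$ on $|z|\le2r$. On this disc $O$ has no zeros, and $\log O(z)=\sum_{j\ge1}c_jz^j$. By (15) and Carathéodory's inequality, $|c_j|\le C(1+h)(2r)^{-j}$. The definition of $O$ gives $c_1=-h$. The identity $\log O(z)+\log O(-z)=\log\mathcal W(z)$ gives $|c_2|\le C$. Hence
$$|(\log\Theta_N)'(it)|\le C(1+ht^2)\qquad(|t|\le r).\tag{16}$$

*Step 2: logarithmic derivatives.* We use Landau's lemma (Titchmarsh, 1986, §3.9). Let $f$ be analytic with $|f/f(z_0)|<e^L$ on $|z-z_0|\le R$, where $L>1$, and let $z_*$ run over its zeros with $|z_*-z_0|\le R/2$. Then
$$\Big|\frac{f'}{f}(z)-\sum\frac1{z-z_*}\Big|\le \frac{CL}R\qquad(|z-z_0|\le R/4).$$
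By Jensen's formula there are at most $CL$ such zeros.

For $j\ge1$ put $E_j=(1+h)j^2$. We apply the lemma twice, with $R=8r$.

- First take $f=O$ and $z_0=r+i(j+\frac12)r$. By (14) and (15) we may take $L=CE_j$.
- Next take $f=M\pm\varepsilon$ and $z_0=it_j$, where $t_j\in[jr,(j+1)r]$ has $u(t_j)\le CE_j$, as (14) allows. Choose the sign so that $|f(z_0)|^2\ge|\varphi(t_j)|^2+\varepsilon^2\ge W(t_j)$. Again we may take $L=CE_j$. On the axis, $|f|\le2\sqrt W$.

Replace each zero by the point of $[jr,(j+1)r]$ nearest to its imaginary part. This gives a multiset $S_j$ of at most $CE_j$ points of that interval such that, on the interval,
$$D(t):=\Big|\frac{O'}{O}(it)\Big|+\frac{|\varphi'(t)|}{\sqrt{W(t)}}\le CE_j+C\sum_{s\in S_j}\frac1{|t-s|}.\tag{17}$$

*Step 3: removing the singularities.* Put $\lambda_j=1/(j^2E_j)$, so that $\sum_j|S_j|\lambda_j\le C$. Define
$$P(z)=\prod_{j\ge1}\prod_{s\in S_j}\frac{z-is}{z-is+\lambda_j}\cdot\frac{z+is}{z+is+\lambda_j}.$$
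The product converges locally uniformly near the closed right half-plane. It satisfies $|P|\le1$ on that half-plane, and $P(0)\ge c$.

At $z=it$, the factor vanishing at $\pm is$ has modulus at most $|t\mp s|/\lambda_j$. Its derivative has modulus at most $\min(1/\lambda_j,\lambda_j/|t\mp s|^2)$. Hence $|P'(it)|\le C$ for $|t|\le r/2$. Since $|S_j|/\lambda_j\le C(1+h)^2j^6$ and $D$ is even, (16) and (17) give
$$|P'(it)|+|P(it)|D(t)\le C(1+h)^2t^6\qquad(|t|\ge r/2).\tag{18}$$

*Step 4: the construction.* On the axis define
$$m_1=\frac{(1-\varepsilon^2)\,\Theta_NP\,\bar\varphi}{P(0)\,W},\qquad m_2=\frac{\varepsilon\,\Theta_NP}{P(0)\,W}.$$
Then $\varphi m_1+\varepsilon m_2=\Theta_NP/P(0)$, $m_1(0)=1-\varepsilon^2$ and $m_2(0)=\varepsilon$. From (16), (18) and $|W'/W|\le2|\varphi'|/\sqrt W$ we obtain
$$|m_1'(t)|+|m_2'(t)|\le C\{1+ht^2+(1+h)^2t^6\}.$$

Take $\Lambda\ge1$ and $w=\Lambda(1+h)^{1/3}$. The derivatives of $s\mapsto m_i(s/w)$ are then at most $C(1+s^6)/\Lambda$. Let $g_i$ have Fourier transform $m_i(s/w)(1+is)^{-8}$. It is real by Hermitian symmetry. If $g$ is the gamma density of shape 8, then
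$$\|g_1-g\|_*+\|g_2\|_*\le C(\Lambda^{-1}+\varepsilon).\tag{19}$$

Let $\nu_N,\xi_N,b_N$ be the images of $g_1,g_2,b$ under $f\mapsto w^{-1}f((\cdot-h)/w)$. The transform of $k*\nu_N+\varepsilon\xi_N$ is $OP(1+wz)^{-8}/P(0)$, which lies in $H^2$. Therefore
$$k*\nu_N=-\varepsilon\xi_N\quad\text{on }(-\infty,0),\tag{20}$$
and the left side of (13) is at most $C\|g_2\|_*^2$.

(a) Take $\Lambda=h^{(\beta-1/3)/2}$. By (19), condition (13) holds, and $\nu_N$ is within $o(1)$ in $L^1$ of the density of $h+wG$, where $G$ has density $g$. Since $(x_N-h)/w\to\infty$, we get $K*\nu_N(x_N)\to1$. Finally divide $\nu_N$ by $\|\nu_N\|$, which tends to one.

(b) Take $\Lambda=1$. Now $h$ and $w$ are bounded, so $\nu_N$ and $\xi_N$ are bounded in $\|\cdot\|_*$. Let $\nu$ be a weak limit point of $\nu_N$ in this Hilbert space as $N\to\infty$. Then $\nu\in L^1$ and $\int\nu=\lim m_1(0)=1$. By (20), $k*\nu=0$ on $(-\infty,0)$.

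(c) We may assume $\omega(x)>\tau$, since otherwise $\nu_N=0$ works. Choose $\nu\in\mathcal N$ with $\|\nu\|=1$ and $K*\nu(x)>\omega(x)-\tau$. Let $g_w$ be the probability density with transform $Q=(1+wz)^{-2}$. Fix $w$ so small that $K*g_w*\nu(x)>\omega(x)-\tau$. Now put
$$m_1=(1-\varepsilon^2)\,Q\,e^{i(\theta_N-\theta_\infty)}\frac{|\varphi|}{\sqrt W},\qquad m_2=Q\,e^{i(\theta_N-\theta_\infty)}\frac{\varphi}{|\varphi|}\,\frac\varepsilon{\sqrt W},$$
so that $\varphi m_1+\varepsilon m_2=Q\,\Theta_N\,\varphi/\Theta$.

The ratios $|\varphi|/\sqrt W$ and $\varepsilon/\sqrt W$ are at most one and tend pointwise to $1$ and $0$. Their derivatives tend pointwise to zero. These derivatives, and that of $\varphi/|\varphi|$, are at most $C(1+|t|)$. By (11) and dominated convergence, $m_1\to Q$ and $m_2\to0$ in Sobolev norm. So their inverse transforms satisfy $\|g_1-g_w\|_*+\|g_2\|_*\to0$.

Let $\nu_N,\xi_N,b_N$ be the translates by $h$ of $g_1*\nu$, $g_2*\nu$ and $b*|\nu|$. The transform of $k*\nu_N+\varepsilon\xi_N$ is $Q\,O\cdot\varphi\mathcal L\nu/\Theta$, which lies in $H^2$. So (20) holds. By the Cauchy–Schwarz inequality,
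$$(g_2*\nu)^2\le\{(g_2^2/b)*|\nu|\}\,\{b*|\nu|\}.$$
Hence the left side of (13) is at most $C\|g_2\|_*^2\to0$. Also $\limsup\|\nu_N\|\le1$ and $K*\nu_N(h+x_N)\to K*g_w*\nu(x)$. Divide $\nu_N$ by $\max(1,\|\nu_N\|)$.

(d) Right translations preserve $\mathcal N$, so $\omega$ is nondecreasing. The functions $K*\nu$ with $\|\nu\|\le1$ are uniformly equicontinuous, so $\omega$ is continuous.

By the Cauchy–Schwarz inequality, a hidden family satisfies $\|k*\nu_N\|_{(0)}\le2\int_{-\infty}^0|k*\nu_N|=o(\varepsilon)$. It is therefore eventually feasible in (4). Part (c) and Lemma 5(b) give $\omega(x)\le Ce^{2x}$.

Finally, $U(t)=\Theta(it)/\varphi(t)$ is continuous and unimodular, with $U(0)=1$ and $U'\in L^2((1+t^2)^{-2}dt)$. For $w\ge1$,
$$\int\Big|\frac d{ds}U(s/w)\Big|^2\frac{ds}{(1+s^2)^2}\le\frac Cw .$$
Thus $U(s/w)(1+is)^{-2}\to(1+is)^{-2}$ in Sobolev norm as $w\to\infty$. The function with transform $U(t)(1+iwt)^{-2}$ belongs to $\mathcal N$ and, by rescaling, is within $o(1)$ of $g_w$ in $L^1$. Hence $\omega(\infty)=1$. ∎

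### A.4 From the lemmas to risk bounds

*One link.* Write $\Omega=\Omega_N(\log\frac1a)$. By translation and homogeneity, every finite signed $\nu$ satisfies
$$|p(\nu)|\le\Omega\{\|\nu\|+\sqrt N\|k*\nu\|_{(\log a)}\}.$$
It follows that, for every $\nu_0$,
$$|D_{a,N}(f)-p(\nu_0)|\le\Omega\,\{\|\nu_0\|+\sqrt N\,\|f-k*\nu_0\|_{(\log a)}\}.\tag{21}$$
For the upper bound take $\nu=\nu_0$ in (5). For the lower bound apply the preceding inequality to $\nu-\nu_0$ and use the triangle inequality.

*Noise.* Let $I$ be an interval of ages, all at least $a$. Let $\bar\mu$ be the average of the compositions over $I$, and $\hat f$ the normalised event measure of its units. On $(-\infty,\log a]$, $n|I|\hat f$ is a Poisson process with intensity $n|I|\,k*\bar\mu$. A variance calculation and Doob's inequality give
$$\mathbb E\|\hat f-k*\bar\mu\|_{(\log a)}\le3(n|I|)^{-1/2}.\tag{22}$$

*The estimator (6).* Let $\bar\mu_j$ be the average composition over $I_j$, and note that $|I_j|=a_j/\ell$. Under gradual drift,
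$$\|\bar\mu_j-\bar\mu_{j-1}\|\le\delta(1+1/\ell)|I_j|,\qquad\|\mu_0-\bar\mu_J\|\le2\delta n^{-1/4}.$$
Apply (21) with $\nu_0=\bar\mu_j-\bar\mu_{j-1}$. By (22), the noise term in the braces has mean at most $6\sqrt{N_j/(n|I_j|)}=6|I_j|/\ell$. The first term of (6) estimates $p(\bar\mu_0)$ with error at most $\sqrt{\ell/n}$.

Define $\bar\Omega_n(a)=\Omega_{N_j}(\log\frac1{a_j})$ for $a\in I_j$ with $1\le j\le J$, and zero elsewhere. Summing the links gives, for fixed $\delta$ and uniformly over the class,
$$\mathbb E|\hat p-p(\mu_0)|\le(\delta+o(1))\int_0^1\bar\Omega_n(a)\,da+O(n^{-1/4}).\tag{23}$$

*An estimated curve.* Let $\hat k$ be the empirical law of the reference log event ages. Put $\Delta=\|\hat k-k\|_{(\infty)}$ and $\zeta=\Delta\sqrt{n/\ell^5}$, so that $\zeta\ge\Delta\sqrt{N_j}$. A variance calculation and the Dvoretzky–Kiefer–Wolfowitz inequality give $\mathbb E\Delta^2\le C/n$, hence $\mathbb E\zeta^2\to0$.

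Since $\|(\hat k-k)*\nu\|_{(\infty)}\le\Delta\|\nu\|$, the modulus computed from $\hat k$ is at most $(1+\zeta)\Omega_{N_j}+\Delta$. Inequality (21) holds for any curve, so we may apply it with $\hat k$. Given the reference sample, link $j$ then has mean error at most
$$(\delta+o(1))\,|I_j|\,\big[(1+\zeta)\{(1+\zeta)\Omega_{N_j}(\log\tfrac1{a_j})+\Delta\}+\Delta\big].$$
Summing and taking expectations gives (23) again.

*Two-point bound.* Let two compositions have densities at least $b/4$, for a positive probability density $b$, and masses at most $3/4$. Suppose they differ by $\nu$. For a unit of age $a$, the $\chi^2$ divergence between the two observations is at most
$$8\int_{-\infty}^{\log a}\frac{(k*\nu)^2}{k*b}.\tag{24}$$
Observed events contribute at most half of this. The outcome "no event so far" has probability at least $1/4$, and by the Cauchy–Schwarz inequality it contributes at most the other half.

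The Kullback–Leibler divergence between two snapshots is at most $n$ times the integral over $a$ of the unit-level $\chi^2$ divergences. If it tends to zero, Le Cam's two-point inequality bounds the minimax error below by $(\frac12-o(1))$ times the difference of the targets.

### A.5 Theorem 1

Suppose $h(\infty)=\infty$. By Lemma 5(a), $\Omega_N(x)\to0$ for each fixed $x$. If $G_\mu=G_{\mu'}$ on $[0,A]$, then $|p(\mu)-p(\mu')|\le2\Omega_N(\log\frac1A)$ for every $N$, so the rates agree. Also $\bar\Omega_n\to0$ pointwise and boundedly, so (23) gives $R_n(\delta)\to0$.

Suppose $h(\infty)<\infty$, and take $\nu$ from Lemma 6(b). The continuous function $K*\nu$ tends to one at infinity, and vanishes on a maximal half-line $(-\infty,x_0]$. It is therefore nonzero at some $x_1\in(x_0,x_0+\log\frac1A]$. Translate $x_1$ to $0$ and normalise so that $\|\nu\|=1$. Then $k*\nu=0$ on $(-\infty,\log A]$ and $p(\nu)\ne0$.

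The positive and negative parts of $\nu$ are the required compositions. The two paths
$$\mu_a^\pm=\min(\delta,\tfrac12)\,\{|\nu|\pm(A-a)_+\nu\}$$
lie in the gradual class. They give the same law of the data for every $n$, and different targets. ∎

### A.6 Theorem 2

*Upper bounds.* Here put $\ell=\log N$, $A'=A(1-1/\ell)$ and $N'=N/\ell^3$. Estimate $p(\mu_{\rm old})$ from the units with ages in $[1,2]$. The error is at most $n^{-1/2}=o(\delta)$, and reporting this estimate gives the upper bound in part 2.

For parts 1 and 3, add the link $D_{A',N'}$ between the units with ages in $[A',A]$ and those with ages in $[1,2]$. By (21) and (22),
$$R_n(\delta,A)/\delta\le o(1)+(1+6/\ell)\,\Omega_{N'}\big(\log\tfrac1A+o(1)\big).$$
By (8), $h(N)-h(N')\le3h(N)\log\ell/\ell$. This is $o(h(N)^{1/3})$ because $h(N)\le C\ell$, and it is $o(1)$ under Assumption 2. Part 1 now follows from Lemma 5(a), used with an exponent in $(1/3,\beta)$. The upper bound in part 3 follows from Lemma 5(c).

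*Lower bounds.* Take $\nu_N,b_N$ from Lemma 6(a) for part 2, or from Lemma 6(c) for part 3. Translate both by $\log A$, and put
$$\mu_{\rm old}=\delta|\nu_N|+b_N/4,\qquad\mu_{\rm new}=\mu_{\rm old}\pm\delta\nu_N.$$
By (13) and (24), the divergence between the two snapshots is $nA\delta^2\,o(1/N)\to0$. The targets differ by $2\delta p(\nu_N)$. In part 2, $p(\nu_N)\to1$. In part 3, $\liminf p(\nu_N)\ge\omega(x)-\tau$, and $\tau$ is arbitrary. Lemma 6(d) supplies the properties of $\omega$. ∎

### A.7 Theorem 3

The function $d\mapsto h(nd^3)+\log d$ is continuous and strictly increasing. It changes sign on $[n^{-1/3},1]$, so $d_n$ is well defined. Put $N=nd_n^3$. Since $h(N)=O(\sqrt{\log n})$, we have $d_n=n^{-o(1)}$ and $\log N\sim\log n$. In particular $d_n\to0$. Lemma 6(d) gives $0<c(F_0)<\infty$, and
$$c(F_0)=\int_0^\infty\omega(-\log s)\,ds.$$

*Upper bound.* Substitute $a=sd_n$ in (23). For fixed $s>0$, the cohort containing $sd_n$ has $N/N_j\sim(\log n)^5/s^3$. By (8), $h(N_j)=h(N)+o(1)$. By (3), $\log(1/a_j)=h(N_j)-\log s+o(1)$. Lemma 5(c) therefore gives
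$$\limsup_n\bar\Omega_n(sd_n)\le\omega(-\log s).$$

For all $s\in[1,1/d_n)$ we have $a_j\ge sd_n/2$ and $N_j\ge N/(8\log^5n)$. So $h(N_j)\ge h(N)-1$ for large $n$, and Lemma 5(b) gives $\bar\Omega_n(sd_n)\le Cs^{-2}$. For $s<1$ we use $\bar\Omega_n\le1$. The reverse Fatou lemma yields
$$\int_0^1\bar\Omega_n(a)\,da\le(c(F_0)+o(1))\,d_n.$$
Since $n^{-1/4}=o(d_n)$, (23) proves the upper bound, with $F_0$ known or estimated.

*Lower bound.* Fix $\tau>0$ and a grid $0=s_0<s_1<\dots<s_m$. For each $i\ge1$, apply Lemma 6(c) with $x=-\log s_i$, and translate the resulting functions by $\log(s_id_n)$. By (3), this gives functions $\nu^{(i)}$ and densities $b^{(i)}$ with
$$\|\nu^{(i)}\|\le1,\qquad p(\nu^{(i)})\ge\omega(-\log s_i)-\tau-o(1),\qquad\int_{-\infty}^{\log(s_id_n)}\frac{(k*\nu^{(i)})^2}{k*b^{(i)}}=o(1/N).$$
Let $l_i(a)$ be the length of $[s_{i-1}d_n,s_id_n]\cap[a,\infty)$, and define
$$\mu_a^\pm=\frac1{4m}\sum_ib^{(i)}+\delta\sum_il_i(0)\,|\nu^{(i)}|\pm\delta\sum_il_i(a)\,\nu^{(i)} .$$
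These measures are nonnegative and have mass at most $3/4$ for large $n$. Both paths are $\delta$-Lipschitz, because the functions $l_i$ vary on disjoint intervals.

The paths agree for $a\ge s_md_n$. The term $\nu^{(i)}$ enters their difference only at ages $a<s_id_n$, where it is hidden. By (24) and the Cauchy–Schwarz inequality, the divergence between the snapshots is at most $C'n\delta^2d_n^3\,o(1/N)\to0$, where $C'$ depends only on the grid. Therefore
$$\liminf_n\frac{R_n(\delta)}{\delta d_n}\ge\sum_{i=1}^m(s_i-s_{i-1})\{\omega(-\log s_i)-\tau\}.$$
Let $\tau\to0$, then refine and extend the grid. The right side tends to $c(F_0)$. ∎

### A.8 Corollary 4

Rescaling $X$ changes neither $h$ nor $\omega$. Up to scale, the three rows have
$$\varphi(t)=\frac{\Gamma(\kappa-it/\gamma)}{\Gamma(\kappa)},\qquad\varphi(t)=|\Gamma(1+it/\gamma)|^2,\qquad\varphi(t)=e^{-\sigma^2t^2/2}.$$
Stirling's formula gives Assumption 2 with $\rho=1$ in the first two cases, and $\rho=2$ holds in the third.

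In each case $u_\infty$ increases on $(0,\infty)$. Define $t_N$ by $u_\infty(t_N)=\frac12\log N$. Integrating (7) by parts,
$$h(N)=\frac2\pi\int_0^{t_N}\frac{u_\infty'(t)}t\,dt+o(1).$$
For the log-normal this is $\frac{2\sigma}\pi\sqrt{\log N}+o(1)$.

In the first row $h$ is proportional to $1/\gamma$, so take $\gamma=1$. Then $u_\infty'(t)=\sum_{j\ge0}t/\{t^2+(\kappa+j)^2\}$ and $t_N\sim\pi^{-1}\log N$. Hence
$$h(N)+o(1)=\frac2\pi\sum_{j\ge0}\frac{\arctan\{t_N/(\kappa+j)\}}{\kappa+j}=\sum_{\kappa+j\le t_N}\frac1{\kappa+j}+o(1)=\log t_N-\psi(\kappa)+o(1).$$
In the middle step, the two sums differ by Riemann sums converging to
$$\frac2\pi\Big\{\int_1^\infty\frac{\arctan(1/s)}s\,ds-\int_0^1\frac{\arctan s}s\,ds\Big\}=0.$$
For the log-logistic, $u_\infty$ is twice that of the Weibull. By (7), its reach at $N$ is twice the Weibull reach at $\sqrt N$, up to $o(1)$.

The last column of the table follows from (3) with $\log N=\log n-3\log(1/d_n)$.

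For the centred log-normal, the integral defining $\Theta$ gives $\Theta(z)=e^{\sigma^2z^2/2}$. Thus $\varphi/\Theta=1$ on the axis, and $\mathcal N$ consists of the measures carried by $[0,\infty)$. The supremum in (2) is attained by a unit mass at zero, so $\omega(x)=\Phi(x/\sigma)$. Finally $\int\Phi(x/\sigma)e^{-x}dx=e^{\sigma^2/2}$. ∎
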